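\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\wE}{w\mbox{-}E}
\newcommand{\eop}{\hfill$\Box$}
\begin{document}
\parindent 16pt
\title{\Large\bf Lastingly Weakly Efficient Points in Inductive Limits by a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{124mm}
{\bf Abstract}\ \ Qiu proved that if the steps of an inductive limit
${\rm ind}(E_n,\xi_n)$ carry non-conflicting solid ordering cones
$S_n$, then each nonempty countably compact subset of $E_1$ has a
point which is weakly efficient for all the $S_n$. We give a short
proof. The traces on $E_1$ of the interiors of the cones
$S_1+\cdots+S_n$ form one open convex set, and it suffices to separate
this set from the origin. The argument needs only weak countable
compactness and the condition $S_1+\cdots+S_n\neq E_n$, and it yields
one scalarizing functional for all the cones and all the feasible
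sets. Qiu's theorem on lastingly globally properly efficient points
follows, with the same weakening of hypotheses.\\

{\bf Keywords}\ \ Inductive limit, ordering cone, weak efficiency,
linear scalarization\\

{\bf MR(2000) Subject Classification}\ \ 46A03, 46A13, 90C48
\end{minipage}
\end{center}
\vskip 1cm

\section*{\large\bf 1 \ \ Introduction}

Throughout, locally convex spaces are real and Hausdorff, and $X^*$
stands for the space of continuous linear functionals on such a space
$(X,\tau)$. We write ${\rm int}_\tau$ and ${\rm cl}_\tau$ for interior
and closure. A convex cone is a nonempty set $S\subset X$ closed under
addition and under multiplication by nonnegative scalars. It is solid
when ${\rm int}_\tau S\neq\emptyset$. It is pointed, or an ordering
cone, when $S\cap(-S)=\{0\}$. The efficient points of a set
$A\subset X$ are the members of
$$E(A,S)=\{a_0\in A:\ (A-a_0)\cap(-S)=\{0\}\}.$$
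General references for vector optimization are [1, 2].

Let $(E,\xi)={\rm ind}(E_n,\xi_n)$ be an inductive limit of locally
convex spaces (see [3]). All we shall use is that
$E_1\subset E_2\subset\cdots$ with continuous linear inclusions. For a
convex cone $S_n\subset E_n$ and a set $A\subset E_1$, the weakly
efficient points of $A$ in the $n$-th step form the set
$$\wE_n(A,S_n)=\{a_0\in A:\ (A-a_0)\cap(-{\rm int}_{\xi_n}S_n)=\emptyset\}.$$
We keep this notation when $S_n$ is not solid, in which case the set
is all of $A$.\\

{\bf Definition 1.1} (see [4])\ \ The points of
$\bigcap_{n=1}^\infty\wE_n(A,S_n)$ are called the lastingly weakly
efficient points of $A$ for the sequence $(S_n)_{n\in N}$.\\

The main result of Qiu [4, Theorem 2.1] is the following: {\sl if the
cones $S_n$ are pointed, solid and non-conflicting} (Definition 2.1
below), {\sl then every nonempty countably compact subset $A$ of
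$(E_1,\xi_1)$ has a lastingly weakly efficient point.}

The only earlier proof that we know is the one in [4]. For each $n$,
it applies the separation theorem $n$ times in $E_n$, adds the
resulting functionals, and shows that the sum is strictly positive on
${\rm int}_{\xi_i}S_i$ for every $i\leq n$. A minimizer of the sum on
$A$ is then weakly efficient for the first $n$ cones. To reach all the
cones, it proves that the sets $\wE_n(A,S_n)$ are closed in $A$, and
uses countable compactness again to intersect them.

We retain two ingredients of that proof. One is the use of the sums
$S_1+\cdots+S_n$, which we take from [4]. The other is the classical
method of finding weakly efficient points by minimizing a positive
linear functional (see [1, 2]). What we add is the observation that
one should restrict to $E_1$ {\it before} separating. Differences of
points of $A$ lie in $E_1$, so nothing is lost, and the interiors taken
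in the various steps all become open subsets of one space. A single
separation then deals with the whole sequence. Section 2 contains this
proof, and Section 3 treats proper efficiency.

\section*{\large\bf 2 \ \ A common functional and existence of lastingly weakly efficient points}

We begin with Qiu's hypothesis on the cones.\\

{\bf Definition 2.1} (see [4])\ \ Convex cones $S_n\subset E_n$,
$n\in N$, form a non-conflicting sequence when
$$-S_j\not\subset{\rm cl}_{\xi_n}(S_1+\cdots+S_n)\qquad
\mbox{whenever }1\leq j\leq n.$$

Since $-S_j\subset E_n$ for $j\leq n$, every such sequence satisfies
\begin{equation}
S_1+\cdots+S_n\neq E_n\qquad\mbox{for all }n\in N.
\end{equation}

Our tool is the Hahn--Banach theorem in its basic geometric form (see
[5, Theorem 3.4(a)]): {\sl if $G$ is an open convex subset of a
locally convex space $X$ and $0\notin G$, then some $f\in X^*$ is
strictly positive on $G$.} For empty $G$ one may take $f=0$.

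A countably compact set is weakly countably compact, so the next
theorem contains [4, Theorem 2.1].\\

{\bf Theorem 2.1}\ \ {\sl Let $(E,\xi)={\rm ind}(E_n,\xi_n)$, and let
$S_n\subset E_n$, $n\in N$, be convex cones satisfying {\rm (1)}. If
$A\subset E_1$ is nonempty and weakly countably compact in
$(E_1,\xi_1)$, then
$$\bigcap_{n=1}^\infty\wE_n(A,S_n)\neq\emptyset.$$}

{\bf Proof}\ \ The convex cones $C_n=S_1+\cdots+S_n$ increase with
$n$. Put
$$U_n={\rm int}_{\xi_n}C_n,\qquad G=\bigcup_{n=1}^\infty(E_1\cap U_n).$$
The set $G$ is $\xi_1$-open, because the inclusions $E_1\to E_n$ are
continuous. By (1) we have $0\notin G$, because a cone which is a
neighborhood of $0$ is the whole space. Also, $G$ is convex. Indeed,
let $x\in E_1\cap U_m$ and $y\in E_1\cap U_n$ with $m\leq n$, and let
$0<t<1$. Since $x\in C_n$, the set $(1-t)x+tU_n$ is a $\xi_n$-open
subset of $C_n$, and so $(1-t)x+ty\in E_1\cap U_n$.

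Choose $f\in(E_1,\xi_1)^*$ strictly positive on $G$. As $f$ is weakly
continuous, $f(A)$ is a countably compact, hence compact, set of real
numbers. Let $a_0\in A$ minimize $f$ on $A$. If
$a_0-a\in{\rm int}_{\xi_n}S_n$ for some $a\in A$ and some $n$, then
$a_0-a\in E_1\cap U_n\subset G$. This gives $f(a)<f(a_0)$, which is
impossible. Therefore $a_0\in\wE_n(A,S_n)$ for all $n$.\eop\\

{\bf Remark 2.1}\ \ The functional $f$ depends on the cones alone.
Its minimizers on any subset of $E_1$ are lastingly weakly efficient
points of that subset. Compactness serves only to ensure that a
minimizer exists.\\

{\bf Remark 2.2}\ \ Condition (1) is strictly weaker than
non-conflict, even for solid ordering cones. Take $E_n=\mathbb R^n$,
embedded in $E_{n+1}$ by appending a zero coordinate. Let $S_n$ consist
of $0$ and the vectors whose last nonzero coordinate is positive. Then
$S_1+\cdots+S_n=S_n\neq E_n$, whereas
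$-S_1\subset{\rm cl}_{\xi_2}(S_1+S_2)$.

\section*{\large\bf 3 \ \ Consequences for lastingly globally properly efficient points}

Qiu applies his theorem to two kinds of proper efficiency, which are
studied for a single space in [6, 7]. We show that this application
also holds under the weaker hypotheses. Below,
${\rm cone}(B)=\{tb:\ t\geq0,\ b\in B\}$, the set $S_n$ is an ordering
cone in $E_n$, and $a_0\in A\subset E_1$.\\

{\bf Definition 3.1} (see [4, 6])\ \ A dilating cone of $S_n$ is a
convex cone $W\subset E_n$ with
$S_n\setminus\{0\}\subset{\rm int}_{\xi_n}W$. We write
$a_0\in GHe_n(A,S_n)$ when $a_0\in E(A,W)$ for some such $W$. If this
holds for every $n$, then $a_0$ is lastingly globally properly
efficient.\\

{\bf Definition 3.2} (see [4, 6])\ \ A base of $S_n$ is a convex set
$\Theta$ with ${\rm cone}(\Theta)=S_n$ and
$0\notin{\rm cl}_{\xi_n}\Theta$. We write $a_0\in GHE_n(A,S_n)$ when
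\begin{equation}
{\rm cl}_{\xi_n}{\rm cone}(A-a_0)\cap(-{\rm cone}(\Theta+V))=\{0\}
\end{equation}
for some base $\Theta$ of $S_n$ and some convex $0$-neighborhood $V$
in $E_n$. If this holds for every $n$, then $a_0$ is lastingly
generalized Henig properly efficient.\\

The second definition presupposes $S_n\neq\{0\}$, since the zero cone
has no base. The following result extends [4, Theorem 3.1], and the
passage from weak to global proper efficiency is the one used there.
For the last assertion, [4] quotes the equality of the two kinds of
proper efficiency, due to Qiu and Hao [8, Theorem 4.2]. For
completeness we verify directly the part that is needed.\\

{\bf Theorem 3.1}\ \ {\sl Let $(E,\xi)={\rm ind}(E_n,\xi_n)$. Suppose
that the ordering cones $S_n\subset E_n$ have dilating cones $W_n$
with $W_1+\cdots+W_n\neq E_n$ for all $n$, as is the case when
$(W_n)_{n\in N}$ is non-conflicting. If $A\subset E_1$ is nonempty and
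weakly countably compact in $(E_1,\xi_1)$, then there is a point
$$a_0\in\bigcap_{n=1}^\infty GHe_n(A,S_n)$$
which also belongs to $GHE_n(A,S_n)$ for every $n$ with
$S_n\neq\{0\}$.}\\

{\bf Proof}\ \ Theorem 2.1 provides a point
$a_0\in\bigcap_{n=1}^\infty\wE_n(A,W_n)$. Fix $n$ and put
$P={\rm int}_{\xi_n}W_n$. This set is open and is closed under addition
and under multiplication by positive scalars. It does not contain $0$,
since $W_n\neq E_n$. By the choice of $a_0$,
\begin{equation}
(A-a_0)\cap(-P)=\emptyset.
\end{equation}
Thus $P\cup\{0\}$ is a pointed dilating cone of $S_n$ and
$a_0\in E(A,P\cup\{0\})$. This proves that $a_0\in GHe_n(A,S_n)$.

Now let $S_n\neq\{0\}$, so that $P\neq\emptyset$. Pick $e\in P$ and put
$$\Theta=S_n\cap(e+P),\qquad V=P-e.$$
Both sets are convex, $V$ is a $0$-neighborhood, and
$\Theta+V\subset P$. In particular $-V$ misses $\Theta$, so
$0\notin{\rm cl}_{\xi_n}\Theta$. If $s\in S_n\setminus\{0\}$, then
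$s\in P$. For large $t>0$ we therefore have $s-e/t\in P$, whence
$ts\in\Theta$. Thus $\Theta$ is a base of $S_n$. By (3), the open set
$-P$ misses ${\rm cone}(A-a_0)$, and hence also its closure. Since
${\rm cone}(\Theta+V)\subset P\cup\{0\}$, we obtain (2).\eop

\vskip 20pt
\noindent{\bf References}
\begin{description}
\item{[1]} D. T. Luc, Theory of Vector Optimization, Springer, Berlin,
1989.
\item{[2]} J. Jahn, Vector Optimization, Springer, Berlin, 2004.
\item{[3]} K. D. Bierstedt, An introduction to locally convex inductive
limits, in: Functional Analysis and its Applications, World
Scientific, Singapore, 1988, pp. 35--133.
\item{[4]} J. H. Qiu, Non-conflicting ordering cones and vector
optimization in inductive limits, arXiv:1312.2663, 2013.
\item{[5]} W. Rudin, Functional Analysis, 2nd ed., McGraw-Hill, New
York, 1991.
\item{[6]} X. Y. Zheng, Proper efficiency in locally convex topological
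vector spaces, J. Optim. Theory Appl. {\bf 94} (1997) 469--486.
\item{[7]} J. Liu, W. Song, On proper efficiencies in locally convex
spaces -- a survey, Acta Math. Vietnam. {\bf 26} (2001) 301--312.
\item{[8]} J. H. Qiu, Y. Hao, Scalarization of Henig properly efficient
points in locally convex spaces, J. Optim. Theory Appl. {\bf 147}
(2010) 71--92.
\end{description}

\end{document}
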